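\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof of the Regret Guarantee\\ for Complementary Human-AI Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the regret guarantee for human-AI teams learned from
observational data. Gao, Saar-Tsechansky and De-Arteaga train an AI policy
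together with a router that defers cases to a human, by maximizing a
cross-fitted doubly robust estimate of the team's reward. Their main theorem
bounds the regret by $O_p((\kappa(\Pi)+\kappa(\Phi))\sqrt{V^*/n})$, where
$\kappa$ is an entropy integral and $V^*$ is a second moment of policy
differences. We give a self-contained proof that symmetrizes once and chains
once. It needs no oracle estimator, contraction principle, concentration
inequality for suprema, or Donsker theorem. We penalize the error in comparing
two teams by the probability that they disagree, and we compare the learned team
with a nearby team that has at most half its regret. The argument shows that the
expected regret is $o(n^{-1/2})$, so the original bound holds with an
arbitrarily small constant. We also spell out the regularity conditions that the
original statement leaves implicit, and show that it fails without them.
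\end{abstract}

\section{Introduction}

An organization that automates a decision rarely needs to automate every
instance of it. A lender, for example, can let an algorithm settle some
applications and pass the others to a loan officer. To design such a team from
historical records, the lender must choose both the algorithm and the rule that
divides the work, although the records reveal only the outcomes of decisions
that officers actually made.

\citet{gao} solve this problem by maximizing a doubly robust estimate of the
team's reward over an AI policy $\pi\in\Pi$ and a router $\phi\in\Phi$. Their
Theorem~1 states that the regret of the team learned from $n$ records satisfies
\begin{equation}\label{eq:target}
R(\hat\pi,\hat\phi)=O_p\Big(\big(\kappa(\Pi)+\kappa(\Phi)\big)\sqrt{V^*/n}\Big).
\end{equation}
The printed proof is brief because its two substantial steps, a
variance-sensitive Rademacher bound and a uniform bound on the effect of
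estimating the nuisance functions, are imported from \citet{zhou}.

Much of that machinery serves to put $V^*$ in the bound. This quantity involves
the true nuisance functions and the population distribution, whereas the learner
works with fitted functions and a sample. Our approach never computes a
variance. We prove that $\sqrt n$ times the expected regret tends to zero, which
gives \eqref{eq:target} with every positive constant. Rates of this kind are
known \citep{luedtke,hanneke}, but the proofs we know of rest on Donsker theory
or on uniform Bernstein inequalities. We obtain the rate from the elementary
chaining argument by adding one penalty term.

The contributions are as follows.
\begin{itemize}
\item We prove \eqref{eq:target} from scratch in about two pages. The only
outside facts used are the law of large numbers, the inequalities of Jensen,
Markov and Cauchy--Schwarz, and $\cosh x\le e^{x^2/2}$.
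\item The same proof gives expected regret $o(n^{-1/2})$ and an explicit bound
for every $n$. It needs no margin condition, no unique optimum, and no growth
condition beyond finite entropy integrals. One of the two nuisance models may be
inconsistent.
\item We determine how \eqref{eq:target} must be read. Short examples show that
it requires $V^*>0$ and some regularity of the fitted models and the cost, and
that its constant cannot be uniform over distributions.
\end{itemize}

\section{Background}

Section~\ref{sec:related} describes the existing proofs and the ideas we borrow.
Section~\ref{sec:prelim} sets up notation for doubly robust policy learning.

\subsection{Regret Analysis for Deferral and Policy Learning}\label{sec:related}

The proof of \citet{gao} follows \citet{athey} and \citet{zhou}. It introduces an
oracle estimator that knows the nuisance functions. The oracle's error is split
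into policy, router and interaction terms, which are handled by contraction and
by the Rademacher bound of \citet{zhou}. That bound combines chaining with
Talagrand's inequality. The gap between the oracle and the actual estimator is
then expanded into three more terms, each bounded uniformly over the class.
\citet{demirer} and \citet{foster} instead condition on the fitted models and
treat their effect as a second-order bias. We do the same. We also treat
deferral as an additional action, as do \citet{mozannar} and
\citet{boominathan}.

The closest result to ours is due to \citet{luedtke}, who showed that empirical
value maximization has regret $o_p(n^{-1/2})$ under a fixed distribution. They
assume that the class is Donsker and that the estimator is uniformly close to
the oracle. To deduce \eqref{eq:target} from their theorem, one must therefore
supply a Donsker theorem and the oracle comparison. \citet{hanneke} prove the
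rate in expectation for classification with a VC class, through a uniform
Bernstein inequality built from localization, Bousquet's inequality and a local
entropy bound. Both works use total boundedness to place the learned rule near
the optimal ones. Recent analyses in policy learning also localize the learned
rule around an optimum \citep{park,whitehouse}.

Our probabilistic tools are classical. Chaining goes back to \citet{dudley67},
and bounding a packing by sampling points to \citet{dudley78}. Without the
penalty, our argument is the uniform entropy bound with an envelope
\citep[Theorem 2.14.1]{vdvw}. Localizing by a penalty is the offset method of
\citet{liang}, and Lemma~\ref{lem:chain} is a version of their chaining bound,
which we prove in full. We add two devices. The first is a \emph{Hamming}
penalty, which can be absorbed into the summands of the process and so needs no
separate analysis. The second is a halving argument that replaces the usual
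consistency and compactness steps.

\subsection{Background on Doubly Robust Policy Learning}\label{sec:prelim}

We observe $n$ independent copies $(X_i,T_i,Y_i)$ of a triple $(X,T,Y)$ whose
distribution does not depend on $n$. Here $X\in\cX$ describes the instance,
$T\in\{0,\dots,m-1\}$ is the human's decision, and $Y=Y(T)$ is the realized one
of the potential rewards $Y(0),\dots,Y(m-1)$. The nuisance functions are
$\pi_0(t|x)=\PP(T=t\mid X=x)$ and $\mu(x,t)=\E[Y(t)\mid X=x]$.

\begin{assumption}[Unconfoundedness]\label{as:unconf}
For each $t$, the variables $Y(t)$ and $T$ are independent given $X$.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
$\pi_0(t|X)>0$ for each $t$.
\end{assumption}

The doubly robust score \citep{dudik} is the vector $\Gamma\in\R^m$ with
coordinates
\[
\Gamma_t=\mu(X,t)+\frac{\I[T=t]}{\pi_0(t|X)}\big(Y-\mu(X,t)\big).
\]
Cross-fitting divides the data into a fixed number $K\ge2$ of folds of size
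$\ell=n/K$. Models $\hat f^{-k}$ of $\mu$ and $\hat\pi_0^{-k}$ of $\pi_0$ are
trained on the data $\cD_{-k}$ outside fold $k$. For an observation in fold $k$,
the fitted score $\hat\Gamma$ is $\Gamma$ with these models in place of $\mu$
and $\pi_0$.

\section{A Short Regret Analysis for Human-AI Collaboration}

Section~\ref{sec:problem} recalls the learning problem, and
Section~\ref{sec:linear} rewrites it in linear form. Section~\ref{sec:regret}
states the lemmas and the theorem. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Problem Statement}\label{sec:problem}

A policy $\pi\in\Pi$ maps each instance to a probability vector over the $m$
treatments. A router $\phi\in\Phi$ gives the probability $\phi(x)\in[0,1]$ of
deferring to the human, at cost $C(x)$. The human's decision follows $\pi_0$, as
in the data. The team's reward and its estimate are
\begin{align*}
\theta(\pi,\phi)&=\E\Big[\phi(X)(Y-C(X))+(1-\phi(X))\langle\mu(X,\cdot),\pi(X)\rangle\Big],\\
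\hat\theta(\pi,\phi)&=\frac1n\sum_{i=1}^n\Big[\phi(X_i)(Y_i-C(X_i))+(1-\phi(X_i))\langle\hat\Gamma_i,\pi(X_i)\rangle\Big].
\end{align*}
Let $(\pi^*,\phi^*)$ maximize $\theta$ over $\Pi\times\Phi$, and let
$(\hat\pi,\hat\phi)$ be any maximizer of $\hat\theta$. As is customary, we take
suprema and maximizers to be measurable.

\begin{definition}[Regret]
$R(\pi,\phi)=\theta(\pi^*,\phi^*)-\theta(\pi,\phi)$.
\end{definition}

\subsection{Deferral as One More Action}\label{sec:linear}

Represent a team by a probability vector over $m+1$ actions, and extend the
score to match:
\[
g_{\pi,\phi}=\big(\phi,\,(1-\phi)\pi\big),\qquad S=\big(Y-C(X),\,\hat\Gamma\big).
\]
Let $\cG$ be the class of teams, with optimal team $g^*$ and learned team
$\hat g$. Then $\hat\theta(g)=\frac1n\sum_i\langle S_i,g(X_i)\rangle$. Both
$\theta$ and $\hat\theta$ are linear in $g$, so they extend to the class of
differences $\cH=\{g-g':g,g'\in\cG\}$. For $h\in\cH$, the vector $h(x)$ has
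coordinates in $[-1,1]$ and satisfies $\|h(x)\|_1\le2$.

Inside expectations, $(X,T,Y)$ is a fresh observation and $S$ is computed with
the models of the fold under discussion. Unconditional expectations also average
over the training data. Double robustness takes the following familiar form.

\begin{proposition}[Bias]\label{prop:bias}
Under Assumptions~\ref{as:unconf} and~\ref{as:overlap}, for every fold $k$ with
integrable scores and every $h\in\cH$,
\[
\big|\E[\langle S,h(X)\rangle\mid\cD_{-k}]-\theta(h)\big|\le
B_k:=\sum_t\E\bigg[\Big|(\hat f^{-k}-\mu)(X,t)\Big(1-\frac{\pi_0(t|X)}{\hat\pi_0^{-k}(t|X)}\Big)\Big|\;\bigg|\;\cD_{-k}\bigg].
\]
\end{proposition}

We write $b_n=\max_k\E B_k$ and $s_n^2=\max_k\E\|S\|_\infty^2$.

\subsection{Regret Guarantees}\label{sec:regret}

We begin with the remaining hypotheses of \citet{gao}.

\begin{assumption}[Product Rate]\label{as:rate}
For all $k$ and $t$,\footnote{\citet{gao} write the potential outcome in place of
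$\mu(X,t)$. If that outcome includes noise, their first factor is larger, so
their condition implies this one.}
\[
\E\big[(\hat f^{-k}(X,t)-\mu(X,t))^2\big]\;
\E\big[(\hat\pi_0^{-k}(t|X)-\pi_0(t|X))^2\big]=o(1/n).
\]
\end{assumption}

\begin{definition}[Entropy Integral]
On a finite list of points of $\cX$, not necessarily distinct, the Hamming
distance between two functions is the fraction of entries at which they differ.
Let $N_H(\epsilon,\Pi)$ be the supremum over lists of the size of a smallest
$\epsilon$-cover of $\Pi$ in this distance, and let
$\kappa(\Pi)=\int_0^1\sqrt{\log N_H(\epsilon^2,\Pi)}\,d\epsilon$. Define
$\kappa(\Phi)$ likewise, and put $\kappa=\kappa(\Pi)+\kappa(\Phi)$.
\end{definition}

\begin{assumption}[Complexity]\label{as:entropy}
$\kappa<\infty$, and $\Gamma$ is bounded.
\end{assumption}

The growth condition of \citet{gao}, $\log N_H(\epsilon,\cdot)=O(\epsilon^{-w})$
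with $w<1/2$, makes the entropy integral finite, and we need nothing else from
it. The second moment in \eqref{eq:target} is\footnote{The printed definition
lists the router term twice. We follow the evident intent, but our proof uses
only that $V^*$ is positive.}
\[
V^*=\max\Big\{\sup_{\pi,\pi'\in\Pi}\E\langle\Gamma,\pi(X)-\pi'(X)\rangle^2,\
\sup_{\phi,\phi'\in\Phi}\E\big[Y^2(\phi(X)-\phi'(X))^2\big]\Big\}.
\]

The original proof also divides by $\hat\pi_0$, treats the error of $\hat f$ as
small, and omits the cost. We make the corresponding conditions explicit.
Appendix~\ref{app:scope} shows that \eqref{eq:target} is false if any one of the
three is dropped.

\begin{assumption}[Regularity]\label{as:reg}
(i) The fitted propensities are at least some constant $\eta>0$.
(ii) The variables $\hat f^{-k}(X,t)^2$ are uniformly integrable as $n$ varies.
This holds if the reward models are mean-square consistent, and also if they are
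uniformly bounded.
(iii) $\E\,C(X)^2<\infty$.
\end{assumption}

The conditions on the scores and the fitted models enter the proof only through
two consequences:
\begin{equation}\label{eq:two}
\sqrt n\,b_n\to0,\qquad\text{and}\qquad\|S\|_\infty^2\text{ is uniformly integrable as $n$ and $k$ vary.}
\end{equation}
The first follows from $|1-\pi_0/\hat\pi_0|\le|\hat\pi_0-\pi_0|/\eta$,
Cauchy--Schwarz and Assumption~\ref{as:rate}. For the second,
$\mu(X,t)=\E[\Gamma_t\mid X]$ is bounded, hence so is
$Y=\pi_0(T|X)\Gamma_T+(1-\pi_0(T|X))\mu(X,T)$, and
$\|S\|_\infty\le|C(X)|+(1+1/\eta)(|Y|+\max_t|\hat f^{-k}(X,t)|)$.

The plan is to bound a single random variable. Let $d(h)=\PP(h(X)\ne0)$, so that
$d(g-g')$ is the probability that two teams disagree.

\begin{definition}[Penalized Error]
For $\lambda\ge0$,
$\displaystyle W_n(\lambda)=\sup_{h\in\cH}\big\{\sqrt\ell\,(\hat\theta-\theta)(h)-2\lambda\,d(h)\big\}$.
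\end{definition}

Since $0\in\cH$, we have $W_n(\lambda)\ge0$. The first three lemmas show that a
large constant penalty makes $W_n(\lambda)$ small. The fourth finds a comparator
for which the penalty is negligible. Put $L_0=0$ and
\[
L_j=2\log N_H(4^{-j}/8,\Pi)+2\log N_H(4^{-j}/8,\Phi)\quad(j\ge1),
\qquad\tau_J=\sum_{j>J}2^{-j}\sqrt{L_j}.
\]

\begin{lemma}[Packing]\label{lem:pack}
Let $Q$ be any distribution on $\cX$ and let $j\ge0$. A subset of $\cH$ whose
distinct members satisfy $Q(h\ne h')>4^{-j}$ has at most $e^{L_j}$ members.
Moreover, $\tau_0\le8\kappa$.
\end{lemma}

In particular, $\kappa<\infty$ makes every $L_j$ finite and gives $\tau_J\to0$.
In the next lemma, $|\cdot|$ is the Euclidean norm and $Z\in\{-1,1\}^\ell$ is a
vector of independent uniform signs.

\begin{lemma}[Chaining]\label{lem:chain}
Fix $\rho>0$, and call a set $j$-separated if its distinct points are more than
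$2^{-j}\rho$ apart. Let $A\subset\R^\ell$ be a nonempty finite set whose
$j$-separated subsets have at most $e^{L_j}$ points, for every $j\ge0$. Then for
all $a>0$ and $J\ge0$,
\[
\E\max_{v\in A}\big\{\langle Z,v\rangle-a|v|^2\big\}\le\frac{L_J}{2a}+3\rho\,\tau_J.
\]
\end{lemma}

We apply this bound directly to the fitted scores. The indicator $\I[h(x)\ne0]$
depends on $h$ only through $h(x)$, just as $\langle S,h(x)\rangle$ does. The
same Hamming packing therefore controls the score and the penalty together.

\begin{lemma}[Penalized Error]\label{lem:error}
Under Assumptions~\ref{as:unconf}--\ref{as:reg},
\[
\E W_n(0)\le192\,\kappa s_n+\sqrt\ell\,b_n
\qquad\text{and}\qquad
\lim_{\lambda\to\infty}\limsup_{n\to\infty}\E W_n(\lambda)=0.
\]
\end{lemma}

The last lemma does not involve the data.

\begin{lemma}[Halving]\label{lem:half}
Suppose $\kappa<\infty$. For every $\delta>0$ there is $\gamma>0$ such that each
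$g\in\cG$ with $R(g)<\gamma$ has some $g'\in\cG$ with $d(g-g')\le\delta$ and
$R(g')\le R(g)/2$.
\end{lemma}

\begin{theorem}[Regret]\label{thm:main}
Under Assumptions~\ref{as:unconf}--\ref{as:reg}:
\begin{enumerate}
\item[(a)] $\E R(\hat\pi,\hat\phi)\le192\,(\kappa(\Pi)+\kappa(\Phi))\,s_n\sqrt{K/n}+b_n$ for every $n$.
\item[(b)] $\sqrt n\;\E R(\hat\pi,\hat\phi)\to0$.
\item[(c)] If $V^*>0$, then \eqref{eq:target} holds. In fact, for every $c>0$,
\[
\PP\Big(R(\hat\pi,\hat\phi)>c\,\big(\kappa(\Pi)+\kappa(\Phi)\big)\sqrt{V^*/n}\Big)\to0.
\]
\end{enumerate}
\end{theorem}

If the constant hidden in $O_p$ may depend on the problem, then
\eqref{eq:target} already follows from (a). That part uses only $\lambda=0$ and
does not need Lemma~\ref{lem:half}. The penalty gives (c), where the constant
hides no dependence on $\eta$, $m$, $K$ or the size of the scores.
Table~\ref{tab:compare} lists what replaces each step of the earlier proofs.

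\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.24\linewidth}p{0.39\linewidth}p{0.26\linewidth}}
\toprule
Task & Earlier proofs & This proof\\
\midrule
Include the router & Three suprema and contraction \citep{gao} & One more coordinate\\[2pt]
Allow fitted models & Oracle and three-term expansion \citep{zhou,gao} & One conditional mean\\[2pt]
Pass from sample to population distances & Talagrand or Bousquet inequality \citep{zhou,hanneke}; Donsker property \citep{luedtke} & The identity \eqref{eq:identity}\\[2pt]
Locate the learned rule & Convergence to the optimal set \citep{luedtke,hanneke} & Lemma~\ref{lem:half}\\
\bottomrule
\end{tabular}
\caption{Steps needed in addition to symmetrization and chaining.}
\label{tab:compare}
\end{table}

\section{The Best Team May Not Be the Best Comparator}

A small example explains the role of Lemma~\ref{lem:half}. Suppose there are just
two teams, one that always treats and one that never does, with equal mean
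rewards and noisy outcomes. Call the first one $g^*$. The learner selects the
second about half of the time, and the usual upper bound
$(\hat\theta-\theta)(\hat g-g^*)$ is then of order $n^{-1/2}$. Yet the regret is
always zero. The loss comes from comparing $\hat g$ with a distant team.

One remedy is to complete the class, show that its optimal set is compact, and
prove that $\hat g$ approaches that set. But the comparator need not be optimal.
If $R(g')\le R(\hat g)/2$, then $R(\hat g)\le2(\theta(g')-\theta(\hat g))$, so
any such $g'$ serves at the price of a factor of two. Lemma~\ref{lem:half}
provides one close to $\hat g$ unless the regret exceeds a constant, and in that
case the crude comparison with $g^*$ is enough.

\section{Conclusions and Future Work}

The regret guarantee for a jointly learned policy and router follows from one
penalized maximal inequality and a halving argument. For practice, the analysis
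shows that deferral costs no more statistically than an additional treatment
chosen by a rule from $\Phi$. It also shows that $V^*$ alone is not a safe basis
for choosing a sample size, because the point at which \eqref{eq:target} takes
effect depends on the distribution. Theorem~\ref{thm:main}(a) is the statement
that holds at every $n$.

Two limitations remain. Lemma~\ref{lem:half} gives no value for $\gamma$, so a
quantitative version of Theorem~\ref{thm:main}(b) would need more structure,
such as a margin condition. Also, Hamming entropy is infinite for classes whose
action probabilities vary continuously with a parameter. Such classes lie
outside both the original theorem and ours, and it would be useful to find an
equally simple penalty for them.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
The deferral coordinate of $S$ is the one that appears in $\theta$. For the
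others, $\E[Y\mid X,T=t]=\mu(X,t)$ gives
\[
\E[\hat\Gamma_t\mid X,\cD_{-k}]-\mu(X,t)
=(\hat f^{-k}-\mu)(X,t)\Big(1-\frac{\pi_0(t|X)}{\hat\pi_0^{-k}(t|X)}\Big).
\]
Multiply by $h_t(X)\in[-1,1]$, sum over $t$, and average over $X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
The case $j=0$ holds because no probability exceeds $1$. Let $j\ge1$ and
$\epsilon=4^{-j}$, and take any finite family of the stated kind. By the law of
large numbers for samples from $Q$, there is a list on which its members have
pairwise Hamming distance above $\epsilon$. Take smallest $(\epsilon/8)$-covers
of $\Pi$ and $\Phi$ on this list. Write each member as
$g_{\pi,\phi}-g_{\pi',\phi'}$, and label it by four cover elements within
$\epsilon/8$ of $\pi,\phi,\pi',\phi'$. Two members with the same label would be
within $4\cdot2\cdot\epsilon/8=\epsilon$ of each other. So the labels are
distinct, and there are at most $e^{L_j}$ labels.

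For the last claim, put $u_j=2^{-j}/\sqrt8$. Then
\[
2^{-j}\sqrt{L_j}\le8(u_j-u_{j+1})\Big(\sqrt{\log N_H(u_j^2,\Pi)}+\sqrt{\log N_H(u_j^2,\Phi)}\Big).
\]
Since $N_H$ is nonincreasing in the radius, the sum over $j\ge1$ is at most
$8\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
For a finite set $U$, write
$\Psi(U)=\E\max_{v\in U}\{\langle Z,v\rangle-a|v|^2\}$. From
$\cosh x\le e^{x^2/2}$ we get $\E e^{2a(\langle Z,v\rangle-a|v|^2)}\le1$. Summing
over $v\in U$ and using Jensen's inequality gives the first of the bounds
\begin{equation}\label{eq:finite}
\Psi(U)\le\frac{\log\#U}{2a},\qquad
\E\max_{v\in U}\langle Z,v\rangle\le\max_{v\in U}|v|\,\sqrt{2\log\#U}.
\end{equation}
The second follows by adding $a\max_{v\in U}|v|^2$ to the first and optimizing
over $a$.

Let $U\subseteq A$ be $j$-separated, with $j\ge1$. Scan $U$ in order of
increasing norm, and keep a point if it is more than $2^{1-j}\rho$ from all
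points kept so far. The kept set $U'$ is $(j-1)$-separated. Every $v\in U$ has a
point $p(v)\in U'$ with $|v-p(v)|\le2^{1-j}\rho$ and $|p(v)|\le|v|$. Hence, by
\eqref{eq:finite},
\[
\Psi(U)\le\Psi(U')+\E\max_{v\in U}\langle Z,v-p(v)\rangle
\le\Psi(U')+3\rho\,2^{-j}\sqrt{L_j}.
\]
Being finite, $A$ is $j$-separated for some $j\ge J$. Repeat this step from $A$
down to a $J$-separated set, for which \eqref{eq:finite} gives
$\Psi\le L_J/(2a)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Define $W^k$ like $W_n(\lambda)$, with the average over fold $k$ in place of
$\hat\theta$. Then $W_n(\lambda)\le\frac1K\sum_kW^k$, so it suffices to bound
$\E W^k$. Number the observations of fold $k$ as $1,\dots,\ell$. Given
$\cD_{-k}$, the pairs $(X_i,S_i)$ are independent and identically distributed.
Let primes denote a conditionally independent copy of the fold, and put
\[
I_i(h)=\I[h(X_i)\ne0],\qquad
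v_i(h)=\frac{\langle S_i,h(X_i)\rangle}{\sqrt\ell}+\frac{\lambda I_i(h)}{\ell},\qquad
F_i=2\|S_i\|_\infty+\frac{\lambda}{\sqrt\ell}.
\]

\emph{Symmetrization.} For every $h$,
\begin{equation}\label{eq:identity}
\sum_i\frac{\langle S_i,h(X_i)\rangle-\langle S_i',h(X_i')\rangle}{\sqrt\ell}-\frac{2\lambda}{\ell}\sum_iI_i'
=\sum_i(v_i-v_i')-\frac\lambda\ell\sum_i(I_i+I_i').
\end{equation}
By Proposition~\ref{prop:bias}, the average of the left side over the copy is
within $\sqrt\ell B_k$ of the quantity maximized in $W^k$. On the right side,
swapping observation $i$ with its copy changes the sign of $v_i-v_i'$, and
preserves the last sum and the joint distribution. So we may apply Jensen's
inequality, insert the signs $Z_i$, and separate the primed terms from the
unprimed ones to get
\begin{equation}\label{eq:sym}
\E W^k\le\sqrt\ell\,b_n+2\,\E\sup_{h\in\cH}\Big\{\langle Z,v(h)\rangle-\frac\lambda\ell\sum_iI_i(h)\Big\}.
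\end{equation}
Since $|v_i(h)|\le F_iI_i(h)/\sqrt\ell$, for every $a>0$ we also have
\begin{equation}\label{eq:offset}
a|v(h)|^2\le\frac\lambda\ell\sum_iI_i(h)+\frac1\ell\sum_i(aF_i^2-\lambda)_+.
\end{equation}

\emph{Chaining.} Fix all the data and let $A=\{v(h):h\in\cH\}$. This set is
finite, by Lemma~\ref{lem:pack} for the empirical distribution of the fold and
$4^{-j}<1/\ell$. Put $\rho^2=\frac4\ell\sum_iF_i^2$. If $\rho=0$, then $A=\{0\}$
and the bound of Lemma~\ref{lem:chain} is trivial. Otherwise let $Q$ put mass
proportional to $F_i^2$ on $X_i$. As $v_i(h)$ depends on $h$ only through
$h(X_i)$,
\[
|v(h)-v(\tilde h)|^2\le\frac4\ell\sum_iF_i^2\,\I[h(X_i)\ne\tilde h(X_i)]=\rho^2\,Q(h\ne\tilde h).
\]
By Lemma~\ref{lem:pack}, the set $A$ satisfies the hypothesis of
Lemma~\ref{lem:chain}. Combining that lemma with \eqref{eq:sym},
\eqref{eq:offset} and $\E\rho\le2(\E F_1^2)^{1/2}$ gives
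\begin{equation}\label{eq:master}
\E W^k\le\sqrt\ell\,b_n+\frac{L_J}{a}+12\,\tau_J\,(\E F_1^2)^{1/2}+2\,\E(aF_1^2-\lambda)_+.
\end{equation}

For the first claim, take $\lambda=0$ and $J=0$, let $a\to0$, and use
$\tau_0\le8\kappa$ and $\E F_1^2\le4s_n^2$. For the second, note that
$F_1\le2\|S_1\|_\infty+1$ once $\ell\ge\lambda^2$. By \eqref{eq:two}, the square
of this bound is uniformly integrable, and in particular has bounded mean. Now
let $n$, $\lambda$, $a$ and $J$ tend to infinity, in that order. These limits
remove the first, fourth, second and third terms of \eqref{eq:master},
respectively.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Call $g$ \emph{stuck} if no such $g'$ exists. A stuck team has positive regret,
since otherwise $g'=g$ would do. If the lemma fails, there are therefore stuck
teams $g_1,g_2,\dots$ with $R(g_{i+1})\le R(g_i)/2$ for all $i$. Because $g_i$ is
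stuck, $d(g_i-g_j)>\delta$ whenever $j>i$. The infinite family $\{g_i-g^*\}$
then contradicts Lemma~\ref{lem:pack}, with $Q$ the distribution of $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\hat g$ maximizes $\hat\theta$, every $g'\in\cG$ satisfies
\begin{equation}\label{eq:basic}
\sqrt\ell\,\big(R(\hat g)-R(g')\big)\le\sqrt\ell\,(\hat\theta-\theta)(\hat g-g')
\le W_n(\lambda)+2\lambda\,d(\hat g-g').
\end{equation}
Taking $g'=g^*$ and $\lambda=0$ gives (a), by Lemma~\ref{lem:error}.

For (b), fix $\lambda>0$, take $\gamma$ from Lemma~\ref{lem:half} with
$\delta=\lambda^{-2}$, and let $n$ be so large that $\sqrt\ell\,\gamma\ge4\lambda$.
If $R(\hat g)<\gamma$, use in \eqref{eq:basic} the team $g'$ given by that lemma.
If $R(\hat g)\ge\gamma$, use $g'=g^*$, for which the last term is at most
$2\lambda\le\sqrt\ell\,R(\hat g)/2$. In both cases
\[
\sqrt\ell\,R(\hat g)\le2W_n(\lambda)+4/\lambda.
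\]
Take expectations, and let $n\to\infty$ and then $\lambda\to\infty$.
Lemma~\ref{lem:error} gives (b).

If $\kappa>0$, then (c) follows from (b) by Markov's inequality. If $\kappa=0$,
then $L_1=0$, and Lemma~\ref{lem:pack} applied to point masses gives
$\cH=\{0\}$. There is then only one team, and the regret is zero.
\end{proof}

\noindent\textbf{Conditions that hold in probability:} Suppose the conditions on
the fitted models hold only on events, determined by $\cD_{-k}$, whose
probability tends to one. Off these events, replace $\hat f^{-k}$ by $\mu$ and
$\hat\pi_0^{-k}$ by $1/m$. The modified scores satisfy \eqref{eq:two}, and the
objective is unchanged with probability tending to one. Hence the regret is
still $o_p(n^{-1/2})$, and (c) still holds.

\section{Scope of the Original Statement}\label{app:scope}

The following examples are not used in the proof. They show that the conventions
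under which we prove \eqref{eq:target} cannot simply be removed. In all of them
$m=2$ and $\pi_0\equiv1/2$. Assumptions~\ref{as:unconf}--\ref{as:entropy} hold,
as does the growth condition of \citet{gao}.

\medskip\noindent\textbf{The fitted models:} Let $\Phi=\{0\}$, $C=0$, $Y(0)=0$
and $Y(1)=1$, and let $\Pi$ consist of the two constant deterministic policies.
Take $\hat f(\cdot,0)=0$, so that never treating has estimated reward $0$. Let
$n_1$ be the number of treated observations. If $\hat f(\cdot,1)=1+1/n$ and
$\hat\pi_0(1|\cdot)=n^{-2}$, then always treating has estimated reward
$1+1/n-n_1$. If instead $\hat f(\cdot,1)=1+n$ and $\hat\pi_0=\pi_0$, it has
estimated reward $1+n-2n_1$. The regret equals $1$ with probability tending to
$1$ and to $1/2$, respectively. The first choice violates only part (i) of
Assumption~\ref{as:reg}, and the second only part (ii).

\medskip\noindent\textbf{The cost, and the case $V^*=0$:} Let $X$ be uniform on
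$(0,1]$, let both potential rewards equal a constant $y$, and use the true
nuisance functions. Take a single policy and the routers $\I[x\le u]$ for
$0\le u\le1$. For a positive cost, $\hat u=\min_iX_i/2$ maximizes $\hat\theta$
and has regret $\int_0^{\hat u}C(x)\,dx$. With $y=1$ and $C(x)=x^{-3/4}$, only
part (iii) of Assumption~\ref{as:reg} fails, $V^*=1$, and the regret is of order
$n^{-1/4}$. With $y=0$ and $C=1$, all the assumptions hold and $V^*=0$, but the
regret is positive almost surely.

\medskip\noindent\textbf{Uniformity over distributions:} Let
$\cX=\{1,2,\dots\}$, $\Phi=\{0\}$ and $C=0$, and let $\Pi$ consist of the
policies $\pi_j$, $j\ge1$, that treat exactly when $x=j$. On any list, at most
$2/\epsilon$ values have frequency above $\epsilon/2$, and the policies for all
other values are within $\epsilon$ of one another. Thus
$N_H(\epsilon,\Pi)\le1+2/\epsilon$, and $\kappa$ is a fixed finite number.

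Fix $c>0$ and an integer $M\ge2$, and let $n\ge c^2M$. Let $X$ be uniform on
$\{1,\dots,M\}$, let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have conditional mean
$c\sqrt{M/n}\;\I[X=1]$. Use the true nuisance functions. Then $\Gamma_0=0$ and
$\E[\Gamma_1^2\mid X]=2-\mu(X,1)^2$, so $V^*\le4/M$. By the central limit
theorem, the variables $\sqrt{Mn}\,\hat\theta(\pi_j,0)$ for $j\le M$ converge
jointly to independent normal variables with means $c\,\I[j=1]$ and variance
$2$. For large $M$, the limiting probability that $\pi_1$ is selected is as
small as we like. Every other policy has regret
$c/\sqrt{Mn}\ge(c/2)\sqrt{V^*/n}$. Since $c$ is arbitrary, no constant makes
\eqref{eq:target} hold uniformly over distributions, even for one fixed class
and uniformly bounded scores.

\end{document}
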